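# Tight Regret of Exponentially Weighted Classifier Pools in Lifelong Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A lifelong learner often keeps its experience as a *knowledge base*: a pool of classifiers that is reweighted exponentially by its errors on each new task. We determine how good such a base can become, for binary labels on a finite instance space and an adversary who knows the base. Let $H$ be the set of classifiers to compete with, and let the pool, its prior and a preset schedule of learning rates be chosen freely. For every $H$ and every task length $N$, the best regret is $\Theta(\sqrt{N\ln\omega_N})$, where $\omega_N$ is a fractional covering number of $H$. Given $\omega_N$, a simple but exponential-time rule reaches this rate over a long sequence of tasks without knowing $H$. If $H$ is closed under flipping labels, posterior sampling from any Bayesian model of the labels improves on the rate by at most a logarithmic factor. These methods are therefore governed by the dimension that characterizes pure differential privacy, not by the Littlestone dimension. For every $N$ there is a set of linear classifiers in $\mathbb R^6$ on which they all have regret $\Omega(N)$, although $O(\sqrt N)$ is achievable.

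## 1 Introduction

In lifelong online learning, tasks arrive one after another, and so do the examples within each task. Shui, Hedhli and Gagné (2018) proposed to store one classifier per completed task and to combine the stored classifiers by exponential weights. With $T$ stored classifiers and a new task of length $N$, the regret to the best of them is $O(\sqrt{N\log T})$, however the tasks are generated.

This guarantee weakens as the learner ages, and it says nothing once $\log T$ exceeds $N$. Yet a large set of classifiers can be very simple. If its Littlestone dimension is $L$, some online algorithm has regret $O(\sqrt{NL})$ against it, whatever its size. One would hope to reach this rate by organizing the knowledge base better: pruning it, adding synthetic classifiers, and learning its prior and learning rate.

We show that in general this is impossible, and we identify the quantity that replaces $\log T$. Our contributions are as follows.

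- We determine, up to an absolute constant, the regret of the best exponentially weighted pool of $\pm1$-valued classifiers with preset learning rates. The result holds for each finite class and each horizon (Theorem 1). Its main content is the lower bound.
- We show that this regret can be approached by accumulating knowledge across tasks, given the covering number (Theorem 2). For a known class it can also be attained without knowing the horizon (Theorem 3).
- For classes closed under label flips, we extend the lower bound, up to a logarithm, to posterior sampling with any prior and any noise model (Theorem 4).
- We give classes of constant Littlestone dimension on which the term $\sqrt{N\log T}$ cannot be improved by any such pool, and classes of linear classifiers in $\mathbb R^6$ on which the regret is linear (Corollary 2). Pools of real-valued *averages* of classifiers escape these bounds, but only with large learning rates (Proposition 1).

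We first review related work, then set up the problem and the algorithm. The analysis and examples follow. All proofs are in the supplementary material.

## 2 Related works

**Lifelong learning.** Learning a prior from past tasks is a standard form of transfer (Baxter 1997; Pentina and Lampert 2014). In the online setting, Alquier, Mai and Pontil (2017) learn a shared representation. Bousquet and Warmuth (2002) and Herbster, Pasteris and Tse (2020) exploit a small set of recurring predictors. These works analyze particular methods, whereas we optimize over all pools and priors.

**Online classification.** The unrestricted minimax regret is $\Theta(\sqrt{NL})$ for $N\ge L$ (Ben-David, Pál and Shalev-Shwartz 2009; Alon et al. 2021). The first of these papers uses exponential weights, but over experts that are themselves learning algorithms. Gravin, Peres and Sivan (2017) prove lower bounds for exponential weights on a given set of experts with a uniform prior. Like them, we punish large learning rates with oscillating labels. We know of no earlier regret lower bound that lets the pool and the prior be designed for the class.

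Over real-valued predictors, exponential weights can emulate mirror descent (van der Hoeven, van Erven and Kotłowski 2018), which is nearly universal (Srebro, Sridharan and Tewari 2011). Proposition 1(a) adapts the martingale construction behind that universality.

**Private learning.** Our complexity measures come from this area. The number $\omega_N$ is the fractional clique number of the contradiction graph of Alon, Moran, Schefler and Yehudayoff (2024). The representation dimension is due to Beimel, Nissim and Stemmer (2013). They showed that it characterizes learning under pure differential privacy, and they amplified accuracy by boosting, as we do in Lemma 1.

Feldman and Xiao (2014) separated the representation dimension from the Littlestone dimension using lines over a finite field. Gonen, Hazan and Moran (2019) turned pure private learners into online learners by means of multiplicative weights. Our lower bounds give a converse for this kind of online learner.

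## 3 Problem setup

Let $X$ be a finite instance space. An *environment* is a set $H\subseteq\{\pm1\}^X$ with $|H|\ge2$, for example the classifiers of all past tasks. A finite $H$ on an infinite space reduces to this case by keeping one instance per label pattern. We call $H$ *symmetric* if $H=-H$. Its Littlestone dimension $L$ is the optimal deterministic mistake bound on sequences labeled by a member of $H$.

A task is an arbitrary sequence $S$ of at most $N$ examples $(x_t,y_t)\in X\times\{\pm1\}$. Instances may repeat. We write $\mathrm{err}(g,S)$ for the number of errors of $g$ on $S$.

At round $t$ the learner sees $x_t$, forms a confidence $O_t\in[-1,1]$, and predicts $+1$ with probability $(1+O_t)/2$. Its expected number of errors and its regret are
$$\mathrm{loss}(S)=\sum_t\frac{1-y_tO_t}{2},\qquad \mathrm{Reg}(S)=\mathrm{loss}(S)-\min_{h\in H}\mathrm{err}(h,S).$$
The *regret at horizon $N$* is the maximum of $\mathrm{Reg}(S)$ over all tasks.

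A *classifier pool* consists of a prior $Q$ on $\{\pm1\}^X$ and rates $\eta_1,\eta_2,\ldots\ge0$, all fixed before the task. The prior may use classifiers outside $H$. With $S_{t-1}$ denoting the first $t-1$ examples, the pool predicts by
$$p_t(g)\propto Q(g)\,e^{-\eta_t\,\mathrm{err}(g,S_{t-1})},\qquad O_t=\sum_g p_t(g)\,g(x_t).\tag{1}$$
For $\pm1$-valued models, the knowledge-base predictor of Shui et al. is the case where $Q$ is uniform on the stored models. Let $R_N(H)$ be the infimum of the regret at horizon $N$ over all classifier pools.

For a distribution $P$ on examples, let $e_P(g)$ be the error probability of $g$. A sample or distribution is *realizable* if some $h\in H$ makes no error on it. Define
$$\frac1{\omega_N}=\max_Q\ \min_{S\text{ realizable},\ |S|\le N}Q\{g:\mathrm{err}(g,S)=0\},$$
$$e^{-D}=\max_Q\ \min_{P\text{ realizable}}Q\{g:e_P(g)\le1/8\}.$$
The sequence $\omega_N$ is non-decreasing, and $2\le\omega_N\le\min\{2^N,|H|\}$. Up to constant factors, $D$ is the representation dimension of $H$.

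## 4 Proposed algorithm

The lifelong learner is given $N$ and a number $\omega\ge\omega_N$, but not $H$. It sets $\eta=\sqrt{8\ln(e\omega)/N}$ and starts from the uniform prior $Q_1$ on $\{\pm1\}^X$.

**Algorithm 1.** For tasks $j=1,2,\ldots$:

1. *Prediction.* On the task $S^{(j)}$, predict by (1) with prior $Q_j$ and constant rate $\eta$.
2. *Updating the knowledge base.* Let $\widehat Q_j(g)\propto Q_j(g)e^{-\eta\,\mathrm{err}(g,S^{(j)})}$ be the final weights, and set
$$Q_{j+1}=\frac{\omega\,Q_j+\widehat Q_j}{\omega+1}.$$

The second step is the Soft-Bayes update of Orseau, Lattimore and Legg (2017), applied once per task.

**Computational complexity.** The algorithm keeps $2^{|X|}$ weights. It shows that the optimal regret can be learned from tasks, but it is not efficient.

## 5 Theoretical analysis

### 5.1 Known horizon

**Theorem 1.** For every environment $H$ and every $N\ge1$,
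$$2^{-10}\sqrt{N\ln\omega_N}\ \le\ R_N(H)\ \le\ \sqrt{\tfrac12N\ln\omega_N}.$$

The upper bound is the classical analysis of exponential weights. The lower bound says that this analysis, applied with the best prior, is tight for each individual class. Any pool with regret $R$ can be converted into a prior that fits every realizable sample of size $N$ exactly, with probability $e^{-O(R^2/N)}$.

**Theorem 2.** If $\omega\ge\omega_N$, then on any $T$ tasks Algorithm 1 satisfies
$$\frac1T\sum_{j=1}^T\mathrm{Reg}(S^{(j)})\le\sqrt{\tfrac12N\ln(e\omega)}+\frac{\omega|X|\sqrt N}{T}.$$

Conversely, suppose a learner uses a classifier pool on each task, chosen in any way from past data. By Theorem 1, an adversary who sees the pool can force regret $2^{-10}\sqrt{N\ln\omega_N}$ on every task. The optimal long-run regret per task of such learners is therefore $\Theta(\sqrt{N\ln\omega_N})$.

**Corollary 1.** There are absolute constants $c,C>0$ such that
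$$R_N(H)\ge c\min\{N,\sqrt{ND}\}\quad\text{for all }N,\qquad R_N(H)\le C\sqrt{ND\log(2N/D)}\quad\text{for }N\ge D.$$

So over any family of environments, the worst value of $R_N$ is $O(\sqrt{N\log N})$ if $D$ is bounded on the family, and at least $cN$ otherwise.

### 5.2 Unknown horizon

**Theorem 3.** For every $H$ there is one classifier pool whose regret is at most $15\sqrt{N\ln\omega_N}$ at every horizon $N$ simultaneously.

### 5.3 Other kinds of stored model

A stored model might also describe how noisy each instance is. A *probabilistic model* is a pair $b:X\to(-1,1)$ and $f:X\to\{\pm1\}$ with $f(x)b(x)\ge0$ for all $x$. It gives label $y$ the probability $(1+yb(x))/2$, and $f(x)$ is a most likely label.

A *Bayesian pool* is any probability measure on such models. After $S$, it draws a model from the posterior, whose density with respect to the prior is proportional to
$$\mathrm{lik}(b,S)=\prod_{(x,y)\in S}(1+yb(x)),$$
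and predicts with that model's $f$.

Rule (1) with a constant rate is the case $b=\tanh(\eta/2)f$. Other cases are posterior sampling with an unknown noise level, with Bayesian logistic regression, and with Gaussian process classification.

**Theorem 4.** There is an absolute constant $c>0$ such that, for every symmetric $H$ and every $N$, every Bayesian pool has regret at least $c\min\{N,\sqrt{ND}\}$ at horizon $N$.

By Corollary 1, this is tight up to a factor $O(\sqrt{\log(2N/D)})$ when $N\ge D$.

Finally, a *real-valued pool* applies (1) to models $f:X\to[-1,1]$, with errors replaced by some loss with values in $[0,1]$. This includes the clipped linear models of Shui et al., after rescaling their square loss.

**Proposition 1.**

(a) For every $H$ and $N$, some finite pool of convex combinations of members of $H$, scored by the loss $(1-yf(x))/2$ at a constant rate, has regret $O(\sqrt{NL})$.

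(b) If all rates of a real-valued pool are at most $\bar\eta$, and $D>\bar\eta N+\ln2$, then its loss exceeds $N/16$ on some realizable task.

Part (a) shows that the lower bounds of Theorems 1 and 4 do not extend to unrestricted real-valued pools. Part (b) shows that such pools avoid linear regret only if their rates grow with $D/N$.

## 6 Example environments

**Corollary 2.**

(a) Let $q\ge3$ be prime, and let $H$ consist of the indicators of the $T=q^2$ non-vertical lines in $\mathbb F_q^2$. Then $L\le2$ and $R_N(H)=\Theta(\min\{N,\sqrt{N\ln T}\})$.

(b) There is an absolute constant $c>0$ with the following property. For every $N$ there is a symmetric environment of linear classifiers on a finite subset of $\mathbb R^6$, with $L\le5$, on which every classifier pool and every Bayesian pool has regret at least $cN$.

In both examples an unrestricted learner has regret $O(\sqrt N)$. In the first, no classifier pool beats the uniform pool of stored classifiers by more than a constant factor.

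## 7 Conclusion

For an exponentially weighted pool of classifiers, the right replacement for $\log T$ is $\ln\omega_N$. No amount of experience reduces the worst-case regret below the order $\sqrt{N\ln\omega_N}$, which can be linear in $N$ on classes that are easy to learn online. On symmetric environments, Bayesian noise models do not remove this obstacle.

Our lower bounds for classifier pools do not cover rates chosen from the current task's data, or pools drawn at random and hidden from the adversary. We also leave open whether the logarithmic gap in Theorem 4 can be closed.

## Supplementary material

### A. Preliminaries

Fix an instance $x_0$ on which two members of $H$ disagree. Give it $N$ independent uniform labels, with sum $Z$. Any learner has expected regret $\mathbb E|Z|/2$, and Hölder's inequality gives $\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}(\mathbb EZ^4)^{-1/2}\ge\sqrt{N/3}$. So the regret $R$ of any learner at horizon $N$ satisfies
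$$R^2\ge N/12.\tag{2}$$

Write $W_\eta(S)=\mathbb E_{g\sim Q}\,e^{-\eta\,\mathrm{err}(g,S)}$. For positive non-increasing rates and $|S|=n$, rule (1) obeys the standard bound
$$\mathrm{loss}(S)\le-\frac1{\eta_n}\ln W_{\eta_n}(S)+\frac18\sum_{t\le n}\eta_t.\tag{3}$$
To see this, put $\Phi_t(\eta)=-\eta^{-1}\ln W_\eta(S_t)$. By Hoeffding's lemma, round $t$ costs at most $\Phi_t(\eta_t)-\Phi_{t-1}(\eta_t)+\eta_t/8$. Summing gives (3), because $\Phi_t$ is non-increasing in $\eta$.

We also use the entropy bound
$$\mathcal H(p):=-p\ln p-(1-p)\ln(1-p)\le2\sqrt p.$$

**Lemma 1.** Let $0<\alpha\le1/8$, and suppose that $Q\{e_P\le\alpha\}\ge\rho$ for every realizable $P$. Then for all $N$ and all integers $k\ge2$,
$$\ln\omega_N\le k\ln(1/\rho)+2N(4\alpha)^{k/4}.$$

*Proof.* Let $p=(4\alpha)^{k/2}\le1/2$. Define a new prior as follows. Draw $g_1,\ldots,g_k$ independently from $Q$ and take their majority vote, breaking ties arbitrarily. Then flip the label of each instance independently with probability $p$.

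Fix a realizable sample with $n\le N$ distinct examples. Give each example the weight $\alpha^{-r}$, where $r$ counts its errors under $g_1,\ldots,g_{j-1}$, and let $P_j$ be the normalized weights. With probability at least $\rho^k$, we have $e_{P_j}(g_j)\le\alpha$ for all $j$.

In that event each step at most doubles the total weight. An example misclassified by the majority ends with weight at least $\alpha^{-k/2}$, so there are at most $2^k\alpha^{k/2}n=pn$ such examples. The flips hit exactly these examples of the sample with probability at least $e^{-n\mathcal H(p)}\ge e^{-2N\sqrt p}$. ∎

**Lemma 2.**

(i) $\ln\omega_N\ge\min\{N/16,\ D/2\}$.

(ii) If $s\le N$, then $(\ln\omega_N)/N\le24(\ln\omega_s)/s$.

(iii) If $N\ge D$, then $\ln\omega_N\le6D\log_2(2N/D)$.

*Proof.* Let $Q$ attain $\omega_s$, and put $\alpha=2(\ln\omega_s)/s$. Drawing $s$ examples from a realizable $P$ shows that $\mathbb E_Q(1-e_P)^s\ge1/\omega_s$. Hence
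$$Q\{e_P\le\alpha\}\ge\omega_s^{-1}-e^{-\alpha s}\ge\omega_s^{-2}.$$

If $\alpha>1/8$, then $\ln\omega_s>s/16$, and (ii) follows from $\ln\omega_N\le N$. Otherwise $D\le2\ln\omega_s$, and Lemma 1 with $k=4$ gives $\ln\omega_N\le8\ln\omega_s+8N\alpha$, which implies (ii). Taking $s=N$ in these two cases proves (i).

For (iii), apply Lemma 1 with $\alpha=1/8$, $\rho=e^{-D}$ and $k=\lceil4\log_2(2N/D)\rceil$. ∎

### B. Proof of Theorem 1 and Corollary 1

**Upper bound.** Let $Q$ attain $\omega_N$. For any task $S$ and any $h\in H$, the classifiers that agree with $h$ on the instances of $S$ have mass at least $1/\omega_N$. So $W_\eta(S)\ge e^{-\eta\,\mathrm{err}(h,S)}/\omega_N$. Now use (3) with the constant rate $\eta=\sqrt{8\ln\omega_N/N}$.

**Lower bound.** Let a pool $(Q,(\eta_t))$ have regret $R$. Since $\ln\omega_N\le N$, we may assume $R\le N/1024$. By (2), this forces $N\ge16$.

*Step 1: most rates are small.* Suppose only $x_0$ has been shown, and its labels sum to $d$. The confidence at round $t$ is then
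$$m_t(d)=\tanh\frac{\theta+\eta_td}{2},$$
where $\theta\in[-\infty,\infty]$ is the prior log-odds of $g(x_0)=+1$.

Show $x_0$ for $N$ rounds. At each round let the label oppose the sign of $O_t$ with probability $3/4$, taking $\mathrm{sign}(0)=1$. The expected cost of the round is $1/2+\mathbb E|O_t|/4$, while the best $h$ makes at most $N/2$ errors in total.

Let $t\ge2$ and condition on the first $t-2$ labels. The sum $d$ before round $t$ has two possible values, two apart, each with probability at least $1/4$. For one of them $|\theta+\eta_td|\ge\eta_t$. Thus $\mathbb E|O_t|\ge\frac14\tanh(\eta_t/2)$, and
$$\sum_{t=2}^N\tanh(\eta_t/2)\le16R.$$

Define $\eta$ by $\tanh(\eta/2)=256R/N$. Then
$$512R/N\le\eta\le1024R/N\le1,$$
and at most $N/16+1\le N/8$ rounds have $\eta_t>\eta$.

*Step 2: a smaller rate cannot do much better than $\eta$.* Fix a realizable $P$. Let $z_1,z_2,\ldots$ be independent draws from it, and let $S_s=(z_1,\ldots,z_s)$. For a rate $\lambda$, let $u_s(\lambda)$ be the expected error on $z_{s+1}$ of the weights formed from $S_s$. Let $v_s(\lambda)$ be the expected error on $z_{s+1}$ of the weights formed from $S_{s+1}$.

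Adding an example changes the error $\pi$ on that example to $e^{-\lambda}\pi/(1-\pi+e^{-\lambda}\pi)$. Therefore
$$e^{-\lambda}u_s(\lambda)\le v_s(\lambda)\le u_s(\lambda).$$

By exchangeability, $(s+1)v_s(\lambda)$ is the expected weighted mean of $\mathrm{err}(g,S_{s+1})$. The derivative of this mean in $\lambda$ is minus a variance, so $v_s$ is non-increasing. Hence, for $\lambda\le\eta$,
$$u_s(\lambda)\ge v_s(\lambda)\ge v_s(\eta)\ge u_s(\eta)/e.\tag{4}$$

*Step 3: start the informative examples at a random time.* Let $n=\lfloor N/2\rfloor$, and let $J$ be uniform on $\{0,\ldots,\lfloor N/4\rfloor\}$. Show $J$ pairs $(x_0,\sigma),(x_0,-\sigma)$ with independent uniform signs $\sigma$. Then show $z_1,\ldots,z_n$.

Every classifier errs exactly once per pair, so completed pairs do not affect the weights at any rate. In expectation, the first round of a pair costs $1/2$. The second, at time $t$, costs $1/2+(m_t(1)-m_t(-1))/4\ge1/2$. The pairs thus contribute nonnegative expected regret, and
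$$R\ge\sum_{s<n}\mathbb E_J\,u_s(\eta_{2J+s+1}).$$

Since $J$ takes more than $N/4$ values, Step 1 gives $\eta_{2J+s+1}\le\eta$ with probability at least $1/2$, for each $s$. By (4),
$$\sum_{s<n}u_s(\eta)\le2eR\le6R.$$

*Step 4: the prior has enough mass on accurate classifiers.* By Jensen's inequality,
$$\mathbb E\ln\frac{W_\eta(S_{s+1})}{W_\eta(S_s)}\ge-\eta\,u_s(\eta).$$
Summing over $s$ and applying Jensen's inequality again gives
$$e^{-6\eta R}\le\mathbb E\,W_\eta(S_n)=\mathbb E_Q\big(1-(1-e^{-\eta})e_P\big)^n\le\mathbb E_Q\,e^{-\eta ne_P/2}.$$

Put $\alpha=24R/n\le72R/N\le1/8$. By (2) we have $\eta R\ge1$, so
$$Q\{e_P\le\alpha\}\ge e^{-6\eta R}-e^{-12\eta R}\ge e^{-7\eta R}.$$

This holds for every realizable $P$. Lemma 1 with $k=8$ now yields
$$\ln\omega_N\le56\,\eta R+32\,\alpha^2N\le(56\cdot1024+32\cdot72^2)\frac{R^2}{N}\le2^{20}\frac{R^2}{N}.\qquad∎$$

Corollary 1 follows from Theorem 1 and parts (i) and (iii) of Lemma 2.

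### C. Proof of Theorem 2

Put $r_j(g)=\widehat Q_j(g)/Q_j(g)$. The update reads
$$Q_{j+1}(g)=Q_j(g)\,\frac{1+r_j(g)/\omega}{1+1/\omega}.$$
Since $Q_1(g)=2^{-|X|}$ and $Q_{T+1}(g)\le1$, every $g$ satisfies
$$\sum_j\ln\big(1+r_j(g)/\omega\big)\le|X|+T/\omega.$$

Let $h_j\in H$ be best on task $j$, and average over $g$ drawn from a prior attaining $\omega_N$. All terms are nonnegative, and for each $j$ we have $r_j(g)=r_j(h_j)$ with probability at least $1/\omega$. Hence
$$\sum_j\ln\big(1+r_j(h_j)/\omega\big)\le\omega|X|+T,$$
and so $\sum_j\ln r_j(h_j)\le T\ln(e\omega)+\omega|X|$.

By (3), $\mathrm{Reg}(S^{(j)})\le\eta^{-1}\ln r_j(h_j)+\eta N/8$. Sum over $j$ and substitute the value of $\eta$, noting that $1/\eta\le\sqrt N$. ∎

### D. Proof of Theorem 3

The number $\omega_N$ is constant for $N\ge|X|$. For $j\ge1$, let $Q^{(j)}$ attain $\omega_n$ for the largest $n\le|X|$ with $\log_2\omega_n\le2^j$. Set $Q=\sum_{j\ge1}2^{-j}Q^{(j)}$.

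Given $N$, take the least $j\ge1$ with $\log_2\omega_N\le2^j$. Then $2^j\le2\log_2\omega_N$. So every realizable sample of size at most $N$ is fitted with probability at least $2^{-j-2^j}\ge\omega_N^{-3}$.

Use the non-increasing rates $\eta_t=\min_{s\le t}\sqrt{(\ln\omega_s)/s}$. For $t\le N$ we have $\eta_t\le\sqrt{(\ln\omega_N)/t}$, and Lemma 2(ii) gives $\eta_N\ge\sqrt{(\ln\omega_N)/(24N)}$. By (3), the regret on a task of length $N$ is at most
$$(3\sqrt{24}+1/4)\sqrt{N\ln\omega_N}\le15\sqrt{N\ln\omega_N}.$$
This bound increases with $N$, so it also covers shorter tasks. ∎

### E. Proof of Theorem 4

Let a Bayesian pool have regret $R$. Put $\varepsilon=2^{-18}$ and $\kappa=32R/(\varepsilon N)$. If $\kappa>1/2$, then $R>\varepsilon N/64$ and we are done. So assume $\kappa\le1/2$, which by (2) forces $N\ge4$. We show that $D=O(R^2/N)$.

*Step 1: reach a posterior that treats every instance as noisy.* Let $G(S)=\mathrm{loss}(S)-|S|/2$. As $H$ is symmetric, $G(S)\le R$ for every task. Put $\gamma=2R/N$, and let $S^*$ maximize $G(S)-\gamma|S|$ over all tasks.

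Comparison with the empty task gives $G(S^*)\ge0$ and $|S^*|\le N/2$. Appending one example to $S^*$ raises $G$ by at most $\gamma$, and appending two raises it by at most $2\gamma$.

Let $\mu$ be the posterior after $S^*$. Fix $x$ and write
$$\bar f=\mathbb E_\mu f(x),\qquad \bar b=\mathbb E_\mu b(x),\qquad \beta=\mathbb E_\mu|b(x)|=\mathbb E_\mu[f(x)b(x)].$$
Appending one example at $x$ shows that $|\bar f|\le2\gamma\le1/2$.

After $(x,y)$ the confidence at $x$ becomes $m_y=(\bar f+y\beta)/(1+y\bar b)$. Since $|\bar b|\le\beta$,
$$m_+-m_-=\frac{2(\beta-\bar f\,\bar b)}{1-\bar b^2}\ge\beta.$$
Appending $(x,\sigma),(x,-\sigma)$ with a uniform sign $\sigma$ raises $G$ by $(m_+-m_-)/4$ on average. Therefore
$$\mathbb E_\mu|b(x)|\le8\gamma=\varepsilon\kappa/2\qquad\text{for every }x.\tag{5}$$

*Step 2: discard a few instances.* Let $P$ be realized by $h$, and suppose for now that $\mathrm{err}(h,S^*)\le|S^*|/2$. Fix any $n$ examples $(x_i,y_i)$ labeled by $h$. The value of $n$ is chosen in Step 5.

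By (5) and Markov's inequality, with $\mu$-probability at least $1/2$ at most $\varepsilon n$ indices have $|b(x_i)|>\kappa$. There are at most $e^{n\mathcal H(\varepsilon)}\le e^{n/256}$ index sets of size at most $\varepsilon n$. So there is a set $I$ of at least $(1-\varepsilon)n$ indices such that
$$M=\{(b,f):|b(x_i)|\le\kappa\text{ for all }i\in I\}$$
has $\mu(M)\ge\frac12e^{-n/256}$.

*Step 3: send a weak signal.* Continue $S^*$ for $\lfloor N/2\rfloor$ independent rounds. In each round, draw $i$ uniformly from $I$ and show $x_i$. Its label $\tilde y$ equals $y_i$ with probability $(1+\kappa)/2$.

Let $a(f)$ be the fraction of $i\in I$ with $f(x_i)\ne y_i$. In one round, the expected excess error of $f$ over $h$ is $\kappa\,a(f)$. The learner's excess over $h$ on $S^*$ is nonnegative. Hence for some $t<N/2$, after the first $t$ new examples $S'$, the posterior mean of $a(f)$ has expectation at most $3R/(\kappa N)\le\varepsilon/2$.

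Let $B=\{(b,f):a(f)\le\varepsilon\}$, and put
$$V=\int_B\mathrm{lik}(b,S')\,d\mu,\qquad W=\int\mathrm{lik}(b,S')\,d\mu.$$
The posterior mass of $B$ is $V/W$. By Markov's inequality, $\mathbb E[V/W]\ge1/2$.

*Step 4: a weak signal cannot move much mass.* Let $\mathbb E_0$ denote expectation when the labels of $S'$ are uniform instead. Then $\mathbb E_0V=\mu(B)$. The true law has density $\Lambda=\prod(1+\kappa\tilde yy_i)$ with respect to this one, and $\mathbb E_0\Lambda^2=(1+\kappa^2)^t$. By Cauchy–Schwarz,
$$(\mathbb E\sqrt V)^2\le e^{\kappa^2N}\mu(B).$$

For a model in $M$, each round satisfies
$$\mathbb E\,\frac1{1+\tilde y\,b(x_i)}=\mathbb E\,\frac{1-\tilde y\,b(x_i)}{1-b(x_i)^2}\le\frac{1+\kappa^2}{1-\kappa^2}\le e^{3\kappa^2}.$$
Restricting the integral $W$ to $M$ and applying Jensen's inequality gives $\mathbb E[1/W]\le e^{3\kappa^2N}/\mu(M)$.

Since $V/W\le(V/W)^{1/4}$, Hölder's inequality now gives
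$$\frac1{16}\le(\mathbb E[V/W])^4\le(\mathbb E\sqrt V)^2\,\mathbb E[1/W]\le e^{4\kappa^2N}\frac{\mu(B)}{\mu(M)}.$$
Models in $B$ err on at most $2\varepsilon n\le n/16$ of the $n$ examples. Thus, for any $n$ examples labeled by $h$,
$$\mu\{f\text{ errs on at most }n/16\text{ of them}\}\ge\tfrac1{32}\,e^{-n/256-4\kappa^2N}.\tag{6}$$

*Step 5: pass from samples to $P$.* Take $n=\lceil256(4\kappa^2N+5)\rceil$. The right side of (6) is then at least $4e^{-n/128}$.

Draw the $n$ examples independently from $P$. By Hoeffding's inequality, a classifier with $e_P(f)>1/8$ errs on at most $n/16$ of them with probability at most $e^{-n/128}$. Averaging (6) therefore gives
$$\mu\{e_P(f)\le1/8\}\ge3e^{-n/128}.$$

If instead $\mathrm{err}(h,S^*)>|S^*|/2$, apply the same argument to $-h\in H$ and to $P$ with its labels flipped. This gives the same bound for $e_P(-f)$.

Now draw $f$ from $\mu$ and multiply it by a uniform sign. This prior does not depend on $P$. It shows that
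$$D\le n/128\le8\kappa^2N+11,$$
which is $O(R^2/N)$ by (2). ∎

### F. Proof of Proposition 1

**(a)** We use the following result of Alon et al. (2021). There is an absolute constant $C$ such that, if the $\sigma_t$ are independent uniform signs and each $x_t$ is a function of the earlier signs, then
$$\mathbb E\max_{h\in H}\sum_{t\le N}\sigma_th(x_t)\le C\sqrt{NL}.$$

Put $\delta=C\sqrt{L/N}$, and let $\mathbf 1_x\in\mathbb R^X$ be the unit vector at $x$. For $v\in\mathbb R^X$ define
$$\Psi(v)=\sup\ \mathbb E\Big[\max_{h\in H}\Big\langle h,\ v+\sum_{t\le\tau}\sigma_t\mathbf 1_{x_t}\Big\rangle-\delta\tau\Big].$$
The supremum is over all such choices of $x_t$ and all bounded stopping times $\tau\ge0$. This function has three properties.

1. $\Psi(v)\ge\max_h\langle h,v\rangle$, by stopping at once.
2. $\Psi(v+\mathbf 1_x)+\Psi(v-\mathbf 1_x)\le2\Psi(v)+2\delta$, by taking the first step at $x$.
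3. $\Psi(0)\le\delta N$. To see this, cut time into blocks of length $N$. Given that a block is started, it contributes at most $C\sqrt{NL}=\delta N$ to the expected maximum, because by Jensen's inequality completing a stopped block can only increase its contribution. At most $\tau/N+1$ blocks are started.

In particular $\Psi$ is finite. It is a supremum of affine functions $\langle f,v\rangle-c$ with $f$ in the convex hull of $H$. Choose finitely many of these, $(f_i,c_i)$, and then a large $\eta$, so that
$$\widetilde\Psi(v)=\frac2\eta\ln\sum_i\exp\Big(\frac\eta2\big(\langle f_i,v\rangle-c_i\big)\Big)$$
is within $\delta$ of $\Psi$ at all integer $v$ with $\|v\|_1\le N$.

Give $f_i$ a prior weight proportional to $e^{-\eta c_i/2}$, and put $v_t=\sum_{s\le t}y_s\mathbf 1_{x_s}$. Then $O_t$ is the partial derivative of $\widetilde\Psi$ at $v_{t-1}$ in coordinate $x_t$. By property 2, the second difference of $\widetilde\Psi$ there is at most $6\delta$. Convexity gives
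$$\widetilde\Psi(v_t)-\widetilde\Psi(v_{t-1})\le y_tO_t+6\delta.$$
Summing over a task of length $n$ and using properties 1 and 3,
$$2\,\mathrm{Reg}(S)=\max_h\langle h,v_n\rangle-\sum_ty_tO_t\le9\delta N=9C\sqrt{NL}.$$

**(b)** Round each model $f$ to a random classifier $g$ with $\mathbb Eg(x)=f(x)$. Suppose the loss is at most $N/16$ on every realizable task, and draw a task of length $N$ from a realizable $P$.

At some round the expected error is at most $1/16$. At that round the weights give the event $e_P(g)\le1/8$ an expected probability of at least $1/2$. The weights never exceed $e^{\bar\eta N}$ times the prior, so the rounded prior gives this event probability at least $\frac12e^{-\bar\eta N}$. Hence $D\le\bar\eta N+\ln2$. ∎

### G. Proof of Corollary 2

A class of lines has $L\le2$: predict $-1$ on new points until two positive points determine the line. Adding the negations gives $L\le5$: run this learner until its third error, then run its negated version.

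**(a)** For a line $\ell$, let $P_\ell$ put half its mass uniformly on $\ell$ with label $+1$, and half uniformly off $\ell$ with label $-1$. Fix $g$. Let $m_1$, $m_2$ and $m$ be its averages on $\ell$, off $\ell$ and on the whole plane. Then
$$e_{P_\ell}(g)=\frac12-\frac{m_1-m_2}{4},\qquad m_1-m_2=\frac{q}{q-1}(m_1-m).$$
So $e_{P_\ell}(g)\le1/8$ requires $m_1-m\ge1$.

For a uniformly random line $v=au+b$, the values $au+b$ at different $u$ are uniform and pairwise independent. Thus $m_1$ has mean $m$ and variance at most $1/q$. By Chebyshev's inequality, every $g$ has $e_{P_\ell}(g)\le1/8$ for at most a $1/q$ fraction of the lines.

Therefore $D\ge\ln q=\frac12\ln T$. The claim follows from Corollary 1, Theorem 1 and $\omega_N\le\min\{2^N,T\}$.

**(b)** Consider the lines $v=au+b$ with $a,b\in\mathbb Q$, restricted to a finite set $Y\subset\mathbb Q^2$. For small $\xi>0$, such a line has the indicator $\mathrm{sign}(\xi-(v-au-b)^2)$ on $Y$. This is a linear classifier in the six features $(1,u,v,u^2,uv,v^2)$.

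Adding negations cannot decrease $D$. By Corollary 1 and Theorem 4, it suffices to show that $D$ is unbounded as $Y$ varies.

Suppose instead that $e^{-D}\ge\rho>0$ for all $Y$. Let $\mathcal K$ be the set of probability measures $Q$ on $\{\pm1\}^{\mathbb Q^2}$ with $Q\{e_P\le1/8\}\ge\rho$ for every finitely supported realizable $P$. Each constraint is weakly closed, and any finitely many can be met. So $\mathcal K$ is nonempty, compact and convex. Translations of $\mathbb Q^2$ preserve $\mathcal K$, so by the Markov–Kakutani fixed point theorem it contains a translation-invariant measure $Q$.

Translations act on $L^2(Q)$ by commuting unitary operators. Let $\Pi_a$ be the orthogonal projection onto the vectors fixed by the subgroup $\mathbb Q\cdot(1,a)$. Let $\Pi$ be the projection onto the vectors fixed by all of $\mathbb Q^2$.

These projections commute. Since two distinct directions span $\mathbb Q^2$, we have $\Pi_a\Pi_{a'}=\Pi$ for $a\ne a'$. The projections $\Pi_a-\Pi$ are therefore mutually orthogonal. For the function $\varphi(g)=g(0)$, this gives
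$$\sum_{a\in\mathbb Q}\|\Pi_a\varphi-\Pi\varphi\|^2\le1.$$
Choose $a$ with $\|\Pi_a\varphi-\Pi\varphi\|<\sqrt\rho/3$.

By the mean ergodic theorem, the projection of a vector onto the fixed space of a group of unitaries lies in the closed convex hull of its orbit. So some finite weighted average $m_1$ of values of $g$ on the line $v=au$ is within $\sqrt\rho/3$ of $\Pi_a\varphi$. Likewise, some finite weighted average $m_2$ of values of $g$ in the plane is within $\sqrt\rho/3$ of $\Pi\varphi$. Translating the support of $m_2$ preserves this distance, so we may assume that the support misses the line.

Let $P$ put half its mass on the first average with label $+1$, and half on the second with label $-1$. Then $P$ is realizable, and
$$Q\{e_P\le1/8\}=Q\{m_1-m_2\ge3/2\}\le\|m_1-m_2\|^2<\rho.$$
This contradicts $Q\in\mathcal K$. ∎

## References

- Alon, N.; Ben-Eliezer, O.; Dagan, Y.; Moran, S.; Naor, M.; and Yogev, E. 2021. Adversarial laws of large numbers and optimal regret in online classification. *STOC*.
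- Alon, N.; Moran, S.; Schefler, H.; and Yehudayoff, A. 2024. A unified characterization of private learnability via graph theory. *COLT*.
- Alquier, P.; Mai, T. T.; and Pontil, M. 2017. Regret bounds for lifelong learning. *AISTATS*.
- Baxter, J. 1997. A Bayesian/information theoretic model of learning to learn via multiple task sampling. *Machine Learning* 28.
- Beimel, A.; Nissim, K.; and Stemmer, U. 2013. Characterizing the sample complexity of private learners. *ITCS*.
- Ben-David, S.; Pál, D.; and Shalev-Shwartz, S. 2009. Agnostic online learning. *COLT*.
- Bousquet, O., and Warmuth, M. K. 2002. Tracking a small set of experts by mixing past posteriors. *JMLR* 3.
- Feldman, V., and Xiao, D. 2014. Sample complexity bounds on differentially private learning via communication complexity. *COLT*.
- Gonen, A.; Hazan, E.; and Moran, S. 2019. Private learning implies online learning: An efficient reduction. *NeurIPS*.
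- Gravin, N.; Peres, Y.; and Sivan, B. 2017. Tight lower bounds for multiplicative weights algorithmic families. *ICALP*.
- Herbster, M.; Pasteris, S.; and Tse, L. 2020. Online multitask learning with long-term memory. *NeurIPS*.
- Orseau, L.; Lattimore, T.; and Legg, S. 2017. Soft-Bayes: Prod for mixtures of experts with log-loss. *ALT*.
- Pentina, A., and Lampert, C. H. 2014. A PAC-Bayesian bound for lifelong learning. *ICML*.
- Shui, C.; Hedhli, I.; and Gagné, C. 2018. Accumulating knowledge for lifelong online learning. arXiv:1810.11479.
- Srebro, N.; Sridharan, K.; and Tewari, A. 2011. On the universality of online mirror descent. *NIPS*.
- van der Hoeven, D.; van Erven, T.; and Kotłowski, W. 2018. The many faces of exponential weights in online learning. *COLT*.
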